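# Forest Bounds on Reachability in General Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bernoulli graph bounds constrain a dependent random graph through its extreme conditional edge probabilities. When cycles are penalized or forbidden, the lower bound can be empty. We obtain lower bounds on reachability that use only the edges joining different components. Suppose that adding such an edge $ij$ multiplies the probability of an undirected graph by at least $\Lambda_{ij}$, where $\Lambda_{ij}\le\varepsilon$. If vertices are seeded independently with odds $\eta$, then vertex $i$ is connected to a seed with probability at least $(1-\sqrt\varepsilon/\eta)g_i$, where $g$ is the largest solution of $g=\Lambda g/(1+\Lambda g)$. When $\Lambda$ has bounded row sums and $\sqrt\varepsilon\ll\eta\ll1$, a weighted random forest attains this bound asymptotically, on average over vertices. If $\Lambda$ is also irreducible, the largest component has at least $\sum_i g_i-o(N)$ of the $N$ vertices with high probability, and this too is sharp. We deduce that, for baseline edge odds of order $1/N$, no penalty on cycles can move the threshold for a giant component. We also show that a uniform graph from a bridge-addable class has on average at most $1+o(1)$ vertices outside its largest component, answering a question of McDiarmid.

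*Keywords:* random graphs, exponential families, giant component, bridge-addable classes, arboreal gas, social networks

## 1 Introduction

A central use of network models is to determine how rules of tie formation limit the spread of disease or information. Rules against closing cycles are a prominent example. Bearman et al. (2004) explained the tree-like form of an adolescent romantic network by a taboo on 4-cycles, and Butts (2011) asked whether such taboos can break a contact network apart. His method places a general random graph between two Bernoulli graphs, whose edge probabilities are the smallest and largest full conditionals of the model. For a cycle taboo, the smallest conditional comes from a nearly complete graph. The lower Bernoulli graph is then essentially empty, and the method cannot decide the question.

In this paper, we find the most that any cycle taboo can do to reachability in a large sparse network whose individual ties are each unlikely. We assume a lower bound $\Lambda_{ij}$ on the conditional odds of an edge only when its endpoints lie in different components. Elsewhere, the dependence may have any sign, strength or range.

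When the entries of $\Lambda$ are small, each vertex is reached from a sparse set of seeds with probability nearly $g_i$ or more, where $g$ is the largest solution of $g=\Lambda g/(1+\Lambda g)$ (Theorem 1). This equation takes the place of the familiar $g=1-e^{-\Lambda g}$ for independent edges (Bollobás et al., 2007). For bounded row sums, the random forest shows that the bound is asymptotically best possible (Theorem 2). With irreducibility added, we obtain the smallest possible size of the giant component (Theorem 3). We then apply these results to contact networks with cycle taboos, to McDiarmid's question on bridge-addable classes, and to spatial models.

### 1.1 Basic Concepts and Notation

Graphs are simple and undirected, with vertex set $\{1,\dots,N\}$. We write $C(i)$ for the vertex set of the component containing $i$, and $L$ for the order of the largest component. An edge is a *bridge* if deleting it separates its endpoints. The graph $y$ with edge $ij$ added is $y+ij$.

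Throughout, $\Lambda$ is a symmetric nonnegative $N\times N$ matrix with zero diagonal. Its entries are at most $\varepsilon>0$, its row sums are at most $D>0$, and its largest eigenvalue is $\rho$. For vertex sets $A$ and $A'$, put $\Lambda(A,A')=\sum_{i\in A,\,j\in A'}\Lambda_{ij}$. Our asymptotic results use two conditions on a sequence of such matrices with $N\to\infty$.

- The sequence is *sparse* if $D$ can be taken constant and $\varepsilon\to0$.
- It is *irreducible* if for each $\delta>0$ there is a $c>0$ such that, for large $N$, we have $\Lambda(A,A^c)\ge cN$ whenever $\delta N\le|A|\le(1-\delta)N$.

The second condition is of the type used for independent edges by Bollobás et al. (2010). We write $o_p(N)$ for a quantity whose ratio to $N$ tends to zero in probability, and $a_+=\max(a,0)$.

### 1.2 Bridge-Addable Random Graphs

We call a random graph $Y$ *$\Lambda$-addable* if

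$$\Pr(Y=y+ij)\ \ge\ \Lambda_{ij}\Pr(Y=y)\quad\text{whenever $i$ and $j$ lie in different components of $y$.}\tag{1}$$

If all off-diagonal entries equal $\lambda$, we say *$\lambda$-addable*. For an exponential family model, (1) is a lower bound on the changescores of bridges. Counts of triangles, of longer cycles, and of all other bridgeless subgraphs have changescore zero at a bridge. Their parameters therefore do not enter $\Lambda$.

The basic example is the *random forest* $F$, or arboreal gas, which gives each acyclic graph $y$ probability proportional to $\prod_{ij\in y}\Lambda_{ij}$. It satisfies (1) with equality. For $\lambda=\alpha/N$ with $\alpha>1$, its largest tree has about $(1-1/\alpha)N$ vertices (see Łuczak and Pittel, 1992; Martin and Yeo, 2018; Bauerschmidt et al., 2021). On lattices it has been analyzed by supersymmetric methods (Bauerschmidt et al., 2021, 2024). These results rely on the exact form of the distribution.

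The closest general results concern *bridge-addable classes*, that is, sets of graphs closed under adding an edge between components (McDiarmid et al., 2005). A uniform member of such a class is 1-addable. Chapuy and Perarnau (2019) proved that forests asymptotically minimize its probability of being connected. McDiarmid and Weller (2017) studied classes within a host graph by means of edge expansion.

For weighted classes, McDiarmid (2012) proved $\mathbf E(N-L)<2/\lambda$. For fixed $\lambda$, he obtained the optimal bound $1/\lambda+o(1)$ when the class is also closed under deleting bridges, and asked whether that assumption is needed. At $\lambda=\alpha/N$, his general inequality is informative only for $\alpha>2$. We show that the threshold is $\alpha=1$ and that the extra assumption can be dropped.

## 2 Forest Bounds for Bridge-Addable Graphs

For $\eta\ge0$, consider the equations

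$$g_i=\frac{\eta+(\Lambda g)_i}{1+\eta+(\Lambda g)_i},\qquad i=1,\dots,N.\tag{2}$$

The right side is increasing in $g$ and in $\eta$. Iterating it from the all-ones vector thus gives a largest solution $g(\eta)\in[0,1)^N$. This solution dominates every *subsolution*, meaning every vector in $[0,1]^N$ that satisfies (2) with $\le$. As $\eta\downarrow0$, $g(\eta)$ decreases to a solution that is at least $g(0)$, and hence to $g(0)$ itself.

We write $g=g(0)$ and $\bar g=N^{-1}\sum_i g_i$. If all row sums equal $\alpha$, then $g_i=(1-1/\alpha)_+$. With $\eta=0$, equation (2) is also the endemic equilibrium equation of Lajmanovich and Yorke (1976), although our problem involves no dynamics.

### 2.1 The Lower Bound

Fix $\eta>0$. Make each vertex a *seed* with probability $\eta/(1+\eta)$, independently of the other vertices and of $Y$. This is the ghost field of percolation theory (Aizenman and Barsky, 1987). Let $B$ be the set of *reached* vertices, those whose component contains a seed, and put

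$$x_i=\mathbb I(i\in B),\qquad h_i=\eta+(\Lambda x)_i .$$

A *configuration* is a graph together with a seed set. The *links* of $i$ are its edges and, if present, its own seed. A link is *pivotal* if $i$ is reached but would not be after deleting that link. A vertex has at most one pivotal link, because a shortest path from it to a seed uses only one of its links.

**Lemma 1.** *Let $Y$ be $\Lambda$-addable, and let $f$ be a nonnegative function of vertex sets. Then for every $i$,*

$$\mathbf E\big[(1-x_i)\,h_i\,f(B\cup C(i))\big]\ \le\ \mathbf E\big[f(B);\ i\text{ has a pivotal link}\big]\ \le\ \mathbf E[x_if(B)].\tag{3}$$

*For $Y=F$, the first inequality is an equality.*

*Proof.* Take a configuration with $i\notin B$. Either make $i$ a seed, or add an edge $ij$ with $j\in B$. The first move multiplies the probability by $\eta$, and the second by at least $\Lambda_{ij}$. These factors sum to $h_i$. In each case the reached set becomes $B\cup C(i)$ and the new link is pivotal. Since the pivotal link is unique, the new configuration determines both the move and the old configuration. Summing over configurations and moves gives (3).

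For $F$ the factors are exact, and every configuration of positive probability with a pivotal link at $i$ arises in this way. $\square$

The field $h$ is random, and under (1) alone it need not concentrate. The next proof shows that it nevertheless rarely falls below its value in (2). Testing an inequality against its own defect, as we do here, is in the spirit of Chatterjee (2007).

**Theorem 1.** *Let $Y$ be $\Lambda$-addable, with all $\Lambda_{ij}\le\varepsilon$. Let $\eta>0$ and $\gamma=g(\eta)$, so that $\gamma\ge g$. Then for every vertex $i$,*

$$\Pr(i\in B)\ \ge\ \Big(1-\frac{\sqrt\varepsilon}{\eta}\Big)\gamma_i .$$

*Moreover, for every vertex set $A$, with $\Gamma=\sum_{i\in A}\gamma_i$,*

$$\Big(\mathbf E\big(\Gamma-|B\cap A|\big)_+^2\Big)^{1/2}\ \le\ \frac{\sqrt\varepsilon}{\eta}\,\Gamma+\sqrt{\Gamma/\eta}.\tag{4}$$

*Proof.* Put $H_i=\eta+(\Lambda\gamma)_i$, so that $\gamma_i=H_i/(1+H_i)$. Define the relative shortfall $z_i=(1-h_i/H_i)_+$. Then $0\le z_i\le1$ and $h_i\ge H_i(1-z_i)$.

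A component of order $m$ has no seed with probability $(1+\eta)^{-m}\le1/(m\eta)$. Hence

$$\mathbf E\big[(1-x_i)|C(i)|\big]\le1/\eta.\tag{5}$$

Let $f\ge0$ be a function that decreases by at most $\ell$ when one vertex is added to its argument, and abbreviate $f(B)$ to $f$. By (3) and (5),

$$\begin{aligned}\mathbf E[x_if]&\ge H_i\,\mathbf E\big[(1-x_i)(1-z_i)f(B\cup C(i))\big]\\&\ge H_i\big(\mathbf Ef-\mathbf E[x_if]-\mathbf E[z_if]-\ell/\eta\big).\end{aligned}$$

Collecting the terms in $\mathbf E[x_if]$ and dividing by $1+H_i$ gives

$$\mathbf E\big[(\gamma_i-x_i)f\big]\ \le\ \gamma_i\big(\mathbf E[z_if]+\ell/\eta\big).\tag{6}$$

Choose $j$ to maximize $\mathbf Ez_j^2$, and call the maximum $\mu$. We have

$$H_jz_j^2=z_j(H_j-h_j)=z_j\sum_i\Lambda_{ji}(\gamma_i-x_i).$$

Apply (6) with $f=z_j$ and $\ell=\varepsilon/H_j$. Since $\mathbf E[z_iz_j]\le\mu$ and $\sum_i\Lambda_{ji}\gamma_i=H_j-\eta$, we obtain

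$$H_j\mu\ \le\ (H_j-\eta)\Big(\mu+\frac{\varepsilon}{\eta H_j}\Big).$$

Thus $\eta\mu\le\varepsilon/\eta$, that is,

$$\max_i\mathbf Ez_i^2\le\varepsilon/\eta^2.\tag{7}$$

The first claim now follows from (6) with $f=1$ and $\ell=0$.

For the second, take $f=(\Gamma-|B\cap A|)_+$ and $\ell=1$, and sum (6) over $i\in A$. With $s=(\mathbf Ef^2)^{1/2}$, this gives $s^2\le\Gamma s\sqrt\varepsilon/\eta+\Gamma/\eta$, which implies (4). $\square$

The error in the first claim depends neither on $N$ nor on the row sums. We can also remove the seeds from the statement.

**Corollary 1.** *Let $Y$ be $\Lambda$-addable, with all $\Lambda_{ij}\le\varepsilon$. Then for all $i$ and all $K>0$,*
$$\Pr(|C(i)|\ge K)\ \ge\ g_i-2K^{1/2}\varepsilon^{1/4}.$$

*Proof.* A component of order less than $K$ is seeded with probability at most $\eta K$. The left side is therefore at least $g_i-\sqrt\varepsilon/\eta-\eta K$. Take $\eta=\varepsilon^{1/4}K^{-1/2}$. $\square$

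### 2.2 Merging of Large Components

We next show that little weight runs between distinct large components. Counting bridges only bounds this weight by $N$, and a $\Lambda$-addable graph, such as a fixed Hamiltonian path, may have nearly $N$ bridges with two large sides. We gain a further factor by counting only bridges that are not crowded by other bridges. The count of leaves in the proof is of the kind used by Burton and Keane (1989).

For $K>1$, let $J_K$ be the expected sum of $\Lambda_{ij}$ over unordered pairs lying in two different components, each of order at least $K$.

**Lemma 2.** *If $Y$ is $\Lambda$-addable, then $J_K\le6N\sqrt{D/\log K}$. If all off-diagonal entries of $\Lambda$ are equal, then also $J_K\le64N/\log K$.*

*Proof.* For a graph $y$, define

$$\varphi_y(i)=\sum_e\frac1{|C_{y-e}(i)|},$$

where $e$ ranges over the bridges in the component of $i$. Each side of a bridge contributes a total of 1. Hence the average of $\varphi_y$ over any component is at most 2.

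Fix $t\ge1$. Call $\{i,j\}$ *good* in $y$ if $i$ and $j$ lie in different components of order at least $K$, and $\varphi_y(i)+\varphi_y(j)\le t$. Let $\mathcal G(y)$ be the set of bridges $e$ of $y$ whose endpoints are good in $y-e$. By (1), the expected weight of the good pairs is at most $\mathbf E|\mathcal G(Y)|$. We claim that every $y$ satisfies

$$|\mathcal G(y)|\le4tN/\log K.\tag{8}$$

Write $G=|\mathcal G(y)|$. Since $\log K\le\sqrt K$, we may assume $G\ge4N/\sqrt K$. Deleting two bridges $e,e'$ from one component leaves three pieces. Let $m(e,e')$ be the order of the middle piece. Goodness says that $\sum_{e'\ne e}1/m(e,e')\le t$ for every $e\in\mathcal G(y)$.

Contract each component of $y-\mathcal G(y)$ to a node. The result is a forest with edge set $\mathcal G(y)$. Each leaf represents at least $K$ vertices, so there are at most $N/K$ leaves. The edges therefore split into at most $2N/K$ paths whose inner nodes have degree two.

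For $1\le k\le\sqrt K$, consider the pairs of edges on a common such path with exactly $k$ nodes between them. There are at least $G-2kN/K\ge G/2$ of these pairs. A vertex lies in at most $k$ of their middle pieces, so their values of $m$ sum to at most $kN$. By the Cauchy–Schwarz inequality, their values of $1/m$ sum to at least $G^2/(4kN)$. Counting each pair from both of its edges,

$$tG\ \ge\ \frac{G^2}{2N}\sum_{k\le\sqrt K}\frac1k\ \ge\ \frac{G^2\log K}{4N}.$$

This proves (8).

The pairs with $\varphi_y(i)+\varphi_y(j)>t$ have total weight at most $t^{-1}D\sum_i\varphi_y(i)\le2DN/t$. Thus

$$J_K\le4tN/\log K+2DN/t.$$

If $D\log K\ge2$, the first bound follows on taking $t=(D\log K/2)^{1/2}$. Otherwise it follows from $J_K\le DN/2$.

For the second bound take $t=8$. Between any two components of order at least $K$, at least half of the pairs are good. With equal weights, (8) then gives $J_K\le64N/\log K$. $\square$

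We will mostly use Lemma 2 in seeded form. Let $Q_{ij}$ be the probability that $i$ and $j$ are both reached but lie in different components. The expected number of reached vertices in components of order less than $K$ is at most $\eta KN$. So for $\eta<1$, taking $K=\eta^{-1/2}$,

$$\operatorname{tr}(\Lambda Q)\ \le\ 2J_K+2D\eta KN\ \le\ N\Big(17\sqrt{D/\log(1/\eta)}+2D\sqrt\eta\Big).\tag{9}$$

### 2.3 Sharpness of the Bound

**Theorem 2.** *Let $Y=F$ along a sparse sequence, and suppose that $\eta\to0$ and $\sqrt\varepsilon/\eta\to0$. Then*

$$\frac1N\sum_i\big|\Pr(i\in B)-g_i\big|\to0 .$$

*Proof.* By Theorem 1, it suffices to show that $\mathbf E|B|\le N\bar g+o(N)$.

We begin with a stability property of (2). Let $\gamma=g(\eta)$, $u\in[0,1)^N$ and $w=(u-\gamma)_+$. We claim that

$$\sum_iw_i^3\ \le\ \sum_iw_i\Big(\frac{u_i}{1-u_i}-\eta-(\Lambda u)_i\Big).\tag{10}$$

By (2), the term in parentheses equals

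$$\frac{u_i-\gamma_i}{(1-u_i)(1-\gamma_i)}-\big(\Lambda(u-\gamma)\big)_i .$$

The inequality $2w_iw_j\le w_i^2\gamma_j/\gamma_i+w_j^2\gamma_i/\gamma_j$ gives

$$w^T\Lambda(u-\gamma)\le w^T\Lambda w\le\sum_iw_i^2\frac{(\Lambda\gamma)_i}{\gamma_i}\le\sum_i\frac{w_i^2}{1-\gamma_i}.$$

The right side of (10) is therefore at least $\sum_iw_i^2u_i/[(1-u_i)(1-\gamma_i)]$. Since $u_i\ge w_i$, the claim follows.

Apply (10) with $\eta'\in(0,\eta)$ in place of $\eta$, and with $u=g(\eta)$. It gives $\sum_i w_i^3\le\eta\sum_i w_i$, so the mean of $w$ is at most $\sqrt\eta$ by Jensen's inequality. Letting $\eta'\downarrow0$,

$$\sum_i\gamma_i\le N(\bar g+\sqrt\eta).\tag{11}$$

We now reverse Lemma 1. Let $s_i$ be the probability that $i$ is reached but has no pivotal link. In a forest, such a vertex is an endpoint of an edge with seeds on both sides. The pair $ij$ is such an edge with probability exactly $\Lambda_{ij}Q_{ij}$. By (9),

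$$\sum_is_i\le\operatorname{tr}(\Lambda Q)=o(N).$$

Put $u_i=h_i/(1+h_i)$. Let $f_i$ be any function of $B$ with values in $[0,1]$ that changes by at most $\varepsilon$ when a vertex is added. Then $f_i/(1+h_i)$ lies in $[0,1]$ and changes by at most $2\varepsilon$. Apply the equality in Lemma 1 to this function. Using (5) and $h_i\le1+D$, we get

$$\mathbf E\big[f_i(x_i-u_i)\big]=\mathbf E\Big[\big(x_i-(1-x_i)h_i\big)\frac{f_i}{1+h_i}\Big]\le s_i+\frac{2(1+D)\varepsilon}{\eta}.\tag{12}$$

The right sides sum to $o(N)$.

For this $u$, the right side of (10) is $\sum_i(\Lambda w)_i(x_i-u_i)$. The functions $f_i=(\Lambda w)_i/D$ are admissible in (12). Hence $\mathbf E\sum_iw_i^3=o(N)$, and so $\mathbf E\sum_iw_i=o(N)$. Finally, (12) with $f_i=1$ gives

$$\mathbf E|B|\ \le\ \mathbf E\sum_iu_i+o(N)\ \le\ \sum_i\gamma_i+o(N).$$

Together with (11), this completes the proof. $\square$

### 2.4 The Giant Component

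Along a sparse sequence we may assume $\varepsilon\ge1/N$, and we now take $\eta=\varepsilon^{1/4}$. For any $\Lambda$-addable $Y$ and any nonrandom vertex sets $A$, (4), (7) and (9) give

$$|B\cap A|\ge\sum_{i\in A}g_i-o_p(N),\qquad\max_i\mathbf Ez_i\to0,\qquad\operatorname{tr}(\Lambda Q)=o(N).\tag{13}$$

Since $H_i\ge g_i$, we also have

$$(\Lambda x)_i\ge g_i-z_i-\eta.\tag{14}$$

**Theorem 3.** *Along a sparse irreducible sequence, every $\Lambda$-addable random graph satisfies*

$$L\ \ge\ \sum_ig_i-o_p(N).$$

*For the random forest, $L=\sum_ig_i+o_p(N)$.*

*Proof.* For the lower bound, we may pass to a subsequence along which $\bar g$ converges. We may assume that the limit is positive. By (13), it suffices to show that one component contains all but $o_p(N)$ of the vertices of $B$.

*Step 1: for every $\delta>0$ there is a $\tau>0$ such that, for large $N$, at most $\delta N$ vertices have $g_i<\tau$.*

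We may assume $\delta<\lim\bar g/3$. Then, for large $N$, at least $\delta N$ vertices have $g_i\ge\delta$. Let $c$ be the irreducibility constant for $\delta$. Choose $r\in(0,1)$ and a positive integer $m$ with $(1+D)r+D/m<c$.

Among the intervals $[\delta r^{k+1},\delta r^k)$ with $0\le k<m$, some interval $[rt,t)$ contains at most $N/m$ of the values $g_i$. Put $A=\{i:g_i\ge t\}$, so that $|A|\ge\delta N$. Equation (2) gives $(\Lambda g)_i\le(1+D)g_i$. Therefore

$$\Lambda(A,A^c)\ \le\ \frac{DN}m+\sum_{i:\,g_i<rt}\frac{(\Lambda g)_i}{t}\ <\ cN.$$

Irreducibility forces $|A|>(1-\delta)N$, so $\tau=\delta r^m$ suffices.

*Step 2: $\operatorname{tr}(\Lambda^3Q)=o(N)$.*

We first show that

$$(\Lambda Q)_{il}\le(1+D)Q_{il}+(\Lambda Q)_{ii}.\tag{15}$$

The left side sums, with weights $\Lambda_{ij}$, the probabilities of configurations in which $j$ and $l$ are reached and lie in different components. If $i\notin B$, adding $ij$ leaves $i$ and $l$ reached and in different components, with $ij$ pivotal for $i$. As in Lemma 1, these configurations contribute at most $Q_{il}$. If $i\in B$, then $i$ is separated from $j$ or from $l$. These configurations contribute at most $(\Lambda Q)_{ii}+DQ_{il}$. This proves (15).

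Multiplying (15) by $(\Lambda^k)_{li}$ and summing gives

$$\operatorname{tr}(\Lambda^{k+1}Q)\le(1+D)\operatorname{tr}(\Lambda^kQ)+D^k\operatorname{tr}(\Lambda Q).$$

The cases $k=1,2$, together with (13), complete the step.

*Step 3: one component dominates.*

Fix $\delta_0\in(0,1/3)$, with irreducibility constant $c_0$. Choose a positive $\delta<\min(\delta_0,c_0/(2D))$ and take $\tau$ from Step 1. Call $i$ *exposed* if $(\Lambda x)_i\ge\tau/2$. By (13) and (14), at most $\delta N+o_p(N)$ vertices are unexposed.

Given the configuration, let each exposed $i$ independently choose $j\in B$ with probability $\Lambda_{ij}/(\Lambda x)_i$, and take $C(j)$ as its *color*. Then:

- the expected weight of the differently colored pairs is at most $4\tau^{-2}\operatorname{tr}(\Lambda^3Q)=o(N)$;
- the expected number of exposed $i\in B$ whose color is not $C(i)$ is at most $2\tau^{-1}\operatorname{tr}(\Lambda Q)=o(N)$.

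With probability tending to one, every union $A$ of color classes thus satisfies $\Lambda(A,A^c)<c_0N$. Each such union then has fewer than $\delta_0N$ or more than $(1-\delta_0)N$ vertices. Adding the classes one at a time, we find a class with more than $(1-2\delta_0)N$ vertices. Its color is a component containing all but $2\delta_0N+o_p(N)$ vertices of $B$. Since $\delta_0$ is arbitrary, the lower bound follows.

For the forest, Theorem 2 and (13) give $|B|=\sum_ig_i+o_p(N)$. Also $\mathbf E(L-|B|)_+\le1/\eta=o(N)$, by the estimate used for (5). This gives the matching upper bound. $\square$

For example, take $d$-regular graphs with $d\to\infty$ in which each set $A$ of at most half the vertices sends out at least $cd|A|$ edges, for a fixed $c>0$. Let $\Lambda$ be $\alpha/d$ times the adjacency matrix, with $\alpha>1$ fixed. Every $\Lambda$-addable graph then has a component of order at least $(1-1/\alpha)N-o_p(N)$, and the random forest attains this value. The complete graph is a special case.

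## 3 Sample Applications

### 3.1 Cycle Taboos and Epidemic Potential

A *cycle taboo model* with baseline odds $\Lambda$ has the form

$$\Pr(Y=y)\ \propto\ W(y)\prod_{ij\in y}\Lambda_{ij}.$$

Here $W\ge0$ is positive at the empty graph, does not increase when an edge is added, and does not change when a bridge is added. This permits penalties or outright bans on any collection of cycles, of any lengths, depending on covariates and on $N$. The choice $W=1$ gives the Bernoulli baseline, and banning all cycles gives $F$. Every such model is $\Lambda$-addable.

**Corollary 2.** *Consider cycle taboo models with $\Lambda_{ij}\le\kappa/N$ for a constant $\kappa\ge1$. If $\limsup\rho<1$, then $\mathbf EL^2=O(N)$. If $\liminf\rho>1$, then there is a $c>0$, not depending on $W$, such that $\Pr(L\ge cN)\to1$.*

*Proof.* Every full conditional edge probability is at most $\Lambda_{ij}/(1+\Lambda_{ij})$. By Theorem 1 of Butts (2011), $Y$ can be coupled as a subgraph of the Bernoulli graph with these edge probabilities. For $\rho<1$, counting walks gives

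$$\mathbf EL^2\le\sum_i\mathbf E|C(i)|\le\sum_{k\ge0}\mathbf 1^T\Lambda^k\mathbf 1\le\frac N{1-\rho}.$$

Now let $\liminf\rho>1$, and take $\varepsilon=\kappa/N$. Let $v\ge0$ be an eigenvector for $\rho$ with largest entry 1. Then $(1-1/\rho)v$ is a subsolution of (2) with $\eta=0$, and $\rho\le\varepsilon\sum_iv_i$. Hence $\bar g\ge(\rho-1)/\kappa$.

Put $A=\{i:g_i\ge\bar g/2\}$. By (13), $|B\cap A|\ge\bar gN/2-o_p(N)$. By (13) and (14),

$$\frac{\bar g}2|B\cap A|-o_p(N)\ \le\ \sum_{i\in B\cap A}(\Lambda x)_i\ \le\ \varepsilon L\,|B\cap A|+o_p(N).$$

The second inequality holds because the terms with $j\notin C(i)$ have total expectation at most $\operatorname{tr}(\Lambda Q)$. It follows that $L\ge\bar gN/(2\kappa)-o_p(N)$. $\square$

The threshold $\rho=1$ is that of independent edges (Bollobás et al., 2010). In this regime, a cycle taboo can shrink the giant component but cannot delay its appearance.

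Consider now the heterosexual contact model of Butts (2011). The two groups have sizes $aN$ and $(1-a)N$, with $a\in(0,1)$ fixed. The baseline odds between groups are $\beta/(2a(1-a)N-\beta)$. A fixed parameter $\theta_2\le0$ multiplies the number of vertices of degree at least two, and $\theta_3$ multiplies the number of 4-cycles. For fixed $\beta$ the baseline already has isolated vertices with high probability, so we measure epidemic potential by $L$ rather than by connectedness.

A bridge creates no 4-cycle and at most two new vertices of degree at least two. With $b=\beta e^{2\theta_2}$, the model is therefore $\Lambda$-addable for $\Lambda_{ij}=b/(2a(1-a)N)$ between groups and zero within them. This sequence is sparse and irreducible. Its row sums are $d_1=b/(2a)$ in the first group and $d_2=b/(2(1-a))$ in the second.

Suppose that $d_1d_2>1$, that is, $\beta e^{2\theta_2}>2\sqrt{a(1-a)}$. Solving (2) and applying Theorem 3 gives

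$$\frac LN\ \ge\ (d_1d_2-1)\left(\frac{a}{d_2(1+d_1)}+\frac{1-a}{d_1(1+d_2)}\right)-o_p(1).$$

This holds for every $\theta_3$, and it survives the addition of any further cycle taboo. For $\theta_2=0$ it is the best bound valid for all taboos. With equal groups and $\beta=2$, for instance, the baseline giant component holds about 80% of the population. No cycle taboo can reduce that share below 50% in the limit.

### 3.2 The Fragment of a Bridge-Addable Class

The number $N-L$ of vertices outside the largest component is called the *fragment* size. The following bound on it is uniform in $\lambda$.

**Theorem 4.** *For any sequence $\lambda=\lambda_N>0$ and any $\lambda$-addable random graphs on $N\to\infty$ vertices,*

$$\limsup_{N\to\infty}\ \lambda\,\mathbf E(N-L)\le1 .$$

*Proof.* Put $\alpha=\lambda N$, and pass to a subsequence along which $\alpha$ converges in $[0,\infty]$. If the limit is at most 1, the claim follows from $N-L\le N$. If it is finite and exceeds 1, apply Theorem 3 with entries $\alpha'/N$, and let $\alpha'$ increase to the limit.

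It remains to treat $\alpha\to\infty$. Fix $\delta\in(0,1)$ and $K>1$. We begin with the double count used by McDiarmid (2012). By (1), $\lambda$ times the expected number of separated pairs is at most the expected number of bridges, which is less than $N$. There are at least $L(N-L)$ separated pairs, so

$$\lambda\,\mathbf E(N-L)\ \le\ \frac1{1-\delta}+\alpha\Pr(N-L>\delta N).\tag{16}$$

Let $S$ be the number of vertices in components of order less than $K$. Suppose first that $N-L>\delta N$ and $S\le\delta N/2$. The number of separated pairs in components of order at least $K$ is then at least $(N-S)(N-S-L)/2\ge\delta N^2/8$. By Lemma 2, this event has probability at most $512/(\delta\alpha\log K)$.

Next consider ordered triples $(i,j,k)$ from three different components of order less than $K$. Adding $ij$ and $jk$ multiplies the probability by at least $\lambda^2$, and puts the triple in one component of order less than $3K$. The new graph and the triple determine the old graph. Any graph has at most $9K^2N$ triples lying in a common component of order less than $3K$. The expected number of the original triples is therefore at most $9K^2N/\lambda^2$.

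If $S>\delta N/2$ and $N$ is large, there are at least $(\delta N/4)^3$ of these triples. Hence $\Pr(S>\delta N/2)\le576K^2/(\delta^3\alpha^2)$. Substituting both estimates in (16),

$$\lambda\,\mathbf E(N-L)\ \le\ \frac1{1-\delta}+\frac{512}{\delta\log K}+\frac{576K^2}{\delta^3\alpha}.$$

Let $N\to\infty$, then $K\to\infty$, and then $\delta\to0$. $\square$

With $\lambda=1$, a uniform graph from any bridge-addable class has expected fragment size at most $1+o(1)$. This answers the question of McDiarmid (2012), and other fixed values of $\lambda$ cover his weighted classes. The random forest shows that the constant is optimal, for fixed $\lambda$ by his Theorem 2.3 and for $\lambda=\alpha/N$ with $\alpha>1$ by our Theorem 3.

### 3.3 Diffusion in Spatial Models

Butts (2011) also studied rumor diffusion in a spatial Bernoulli model with an added local triangle term. Such a model is $\Lambda$-addable with its baseline odds, whatever the sign, strength and radius of that term. It remains so if each $\Lambda_{ij}$ is reduced to $\min(\Lambda_{ij},\varepsilon)$.

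Suppose that a region $A$ satisfies

$$\sum_{j\in A}\min(\Lambda_{ij},\varepsilon)\ge d>1\qquad\text{for all } i\in A.$$

The vector equal to $1-1/d$ on $A$ and zero elsewhere is then a subsolution of (2) for the reduced matrix. By Theorem 1, a rumor seeded with odds $\eta$ reaches each resident of $A$ with probability at least $(1-\sqrt\varepsilon/\eta)(1-1/d)$. This holds at finite $N$, and for any strength of triangle avoidance.

The bound is informative when each person has many potential contacts, each of them unlikely. It says little when most ties are within households. It also does not assert a giant component, since short-range spatial models on growing regions are not irreducible in our sense. Indeed, the random forest on the square lattice does not percolate at any edge weight (Bauerschmidt et al., 2021).

## 4 Conclusion

For sparse networks with individually unlikely ties, the conditional odds of bridges give an asymptotically optimal lower bound on reachability. The bound is computed from the single equation $g=\Lambda g/(1+\Lambda g)$, and the extreme case is a ban on all cycles. It thus supplies a lower bound for models in which the Bernoulli lower bound is empty.

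Our results concern undirected graphs in which every tie transmits. Deleting edges at random need not preserve (1), so imperfect transmission requires further information about the model. Finding the weakest such information that still gives a sharp bound is a natural next problem.

## 5 References

- Aizenman, M. and Barsky, D. J. (1987). Sharpness of the phase transition in percolation models. *Communications in Mathematical Physics*, 108:489–526.
- Bauerschmidt, R., Crawford, N., and Helmuth, T. (2024). Percolation transition for random forests in $d\ge3$. *Inventiones Mathematicae*, 237:445–540.
- Bauerschmidt, R., Crawford, N., Helmuth, T., and Swan, A. (2021). Random spanning forests and hyperbolic symmetry. *Communications in Mathematical Physics*, 381:1223–1261.
- Bearman, P. S., Moody, J., and Stovel, K. (2004). Chains of affection: The structure of adolescent romantic and sexual networks. *American Journal of Sociology*, 110:44–91.
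- Bollobás, B., Borgs, C., Chayes, J., and Riordan, O. (2010). Percolation on dense graph sequences. *Annals of Probability*, 38:150–183.
- Bollobás, B., Janson, S., and Riordan, O. (2007). The phase transition in inhomogeneous random graphs. *Random Structures and Algorithms*, 31:3–122.
- Burton, R. M. and Keane, M. (1989). Density and uniqueness in percolation. *Communications in Mathematical Physics*, 121:501–505.
- Butts, C. T. (2011). Bernoulli graph bounds for general random graphs. *Sociological Methodology*, 41:299–345. Cited from the manuscript of July 14, 2010.
- Chapuy, G. and Perarnau, G. (2019). Connectivity in bridge-addable graph classes: The McDiarmid–Steger–Welsh conjecture. *Journal of Combinatorial Theory, Series B*, 136:44–71.
- Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321.
- Lajmanovich, A. and Yorke, J. A. (1976). A deterministic model for gonorrhea in a nonhomogeneous population. *Mathematical Biosciences*, 28:221–236.
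- Łuczak, T. and Pittel, B. (1992). Components of random forests. *Combinatorics, Probability and Computing*, 1:35–52.
- Martin, J. and Yeo, D. (2018). Critical random forests. *ALEA*, 15:913–960.
- McDiarmid, C. (2012). Connectivity for random graphs from a weighted bridge-addable class. *Electronic Journal of Combinatorics*, 19(4):P53.
- McDiarmid, C., Steger, A., and Welsh, D. (2005). Random planar graphs. *Journal of Combinatorial Theory, Series B*, 93:187–205.
- McDiarmid, C. and Weller, K. (2017). Bridge-addability, edge-expansion and connectivity. *Combinatorics, Probability and Computing*, 26:697–719.
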